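\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\br}{\mathrm{br}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Set}{\textsc{Set}}

\title{The Critical Discount Factor of Independent Actor-Critic Learning in Two-Player Markov Team Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the independent actor-critic dynamics of Maheshwari, Wu, Pai and Sastry in two-player Markov games with a common payoff. We ask when an inverse-polynomial exploration probability guarantees that the policies converge to the set of approximate Nash equilibria. If one player has $m$ actions and the other has any number, this guarantee holds exactly when the discount factor is at most $1/(2^m-m)$. Up to this threshold, we prove an explicit almost sure bound on the limiting Nash gap, with no assumption on the equilibrium set. Above it, we construct games in which an exponentially small exploration probability brings the Nash gap back to a fixed constant infinitely often, with positive probability. The number $2^m-m$ is the largest factor by which learning at one state can magnify an oscillation of the continuation values.
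\end{abstract}

\section{Introduction}

Agents who learn from their own rewards have to explore, and exploration perturbs the values that they learn. For one agent this is harmless, because the Bellman operator is a contraction. Two agents who share a reward might be expected to enjoy the same protection.

Maheshwari, Wu, Pai and Sastry \cite{MWPS} analyze a natural learning rule for this setting and, more generally, for Markov potential games. Each player runs a fast critic and a slow greedy actor, and explores with a fixed probability $\theta_i$. They show that if $\sum_i\theta_i<L\epsilon$, where $1/L$ is polynomial in the parameters of the game, then the policies approach the smallest super-level set of the potential that contains all $\epsilon$-Nash equilibria. This set can contain policies that are far from equilibrium. To conclude that the policies approach approximate equilibria, they add an assumption which implies that every policy whose potential is at least that of the worst equilibrium is itself an equilibrium.

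Their dynamics have a particular feature. The critic of a player evaluates her own policy \emph{without} exploration against her partner's policy \emph{with} exploration. Two players with the same reward therefore pursue slightly different objectives, and the resulting errors pass from state to state through the continuation values. We ask:

\begin{quote}
\emph{How much discounting is needed to keep the errors caused by exploration under control?}
\end{quote}

We answer this question for two players with a common payoff. Let player 1 have $m\ge2$ actions, let $\delta$ be the discount factor, and put
\[K=2^m-m.\]
\begin{itemize}
\item[(i)] If $\delta\le1/K$, the limiting Nash gap is almost surely $O(\theta^{1/4})$, where $\theta=\max_i\theta_i$. The constant is polynomial in the parameters and does not depend on the number of actions of player 2. The same holds for larger $\delta$ if the transitions mix fast enough (Theorem \ref{thm:upper}).
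\item[(ii)] If $\delta>1/K$, there are games with $O(\log(1/\theta))$ states, and step sizes with ratio $O(\log(1/\theta))$, for which the Nash gap exceeds a constant infinitely often with positive probability (Theorem \ref{thm:lower}).
\end{itemize}
The critical discount factors for $m=2,3,4,5$ are thus $1/2$, $1/5$, $1/12$ and $1/27$.

Both results come from one count. Suppose that every entry of the stage game at a state fluctuates in a range of width $w$. The value of the state can fall by $w$ from its peak, and by a further $w$ for each of the $2^m-m-1$ supports of size at least two that player 1 can use. A convexity argument shows that it can fall no further. Conversely, the players can be made to use all these supports, in the order of binary counting. The factor that governs the propagation of errors is therefore $K\delta$ rather than $\delta$.

\subsection{Additional related works}

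The closest work after \cite{MWPS} is its sequel \cite{MWS}. It proves convergence to a neighborhood of an equilibrium when there are finitely many equilibria and the perturbation is below a game-dependent threshold. This follows the theory of static near-potential games in \cite{COP}, where small perturbations of potential games are also shown to cause cycles. Neither paper bounds the admissible perturbation in terms of the size of the game.

Other algorithms have last-iterate guarantees for every discount factor. Donmez, Arslantas and Sayin \cite{DAS} obtain a limiting gap of order $\theta/(1-\delta)^2$ in common-payoff games with three timescales. Their critics evaluate the policy that is executed, so the players keep a common objective. Etesami \cite{E} proves finite-time bounds for a proximal method with adaptive step sizes. Theorem \ref{thm:lower} shows that a bound like that of \cite{DAS} fails for the dynamics of \cite{MWPS}. Non-convergence of $\epsilon$-greedy Q-learning in repeated general-sum games is studied in \cite{WLB}.

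Several of our tools are borrowed. Confining limit sets through critical values of a Lyapunov function is standard \cite{BHS}, and covering near-critical values by short intervals goes back to Yomdin \cite{Y}. Our passage to continuous time is a version of the two-timescale and lock-in arguments in \cite{B,PL,MWPS}. That an off-policy learner ignores her own mistakes is familiar from cliff walking \cite{SB} and from quasi-perfect equilibrium \cite{vD}. Our construction also uses the quadratic scoring rule \cite{Br}, logic gates made of players as in \cite{DGP}, and the textbook master--slave register.

\subsubsection*{Outline}
Section \ref{sec:model} describes the games. Section \ref{sec:result} states the dynamics and proves the two theorems, and Section \ref{sec:conc} concludes. Two supporting lemmas are proved in the appendix.

\section{Model}\label{sec:model}

A \emph{team game} has a finite state set $S$, finite action sets $A_1=\{1,\dots,m\}$ and $A_2$, a common payoff $u(s,a)\in[-1,1]$, a transition kernel $P(s'|s,a)$, and a discount factor $\delta\in(0,1)$. For a stationary policy profile $\pi=(\pi_1,\pi_2)$, let $V(s;\pi)$ be the expected discounted payoff from $s$. The game is a Markov potential game with potential $V$.

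Let $Q_i(s,a_i;\pi)$ be the payoff when player $i$ plays $a_i$ in the first stage and $\pi$ is followed otherwise. Her one-stage gain is
\[\Gamma_i(s;\pi)=\max_{a_i}Q_i(s,a_i;\pi)-V(s;\pi).\]

\begin{definition}[Nash gap]
Let $\Gap(\pi)=\max_{i,s,\pi_i'}\,[V(s;\pi_i',\pi_{-i})-V(s;\pi)]$. The set of $\epsilon$-Nash equilibria is $\mathsf{NE}(\epsilon)=\{\pi:\Gap(\pi)\le\epsilon\}$.
\end{definition}

Policy improvement and the Bellman contraction give
\begin{equation}\label{eq:gap}
\max_{i,s}\Gamma_i(s;\pi)\le\Gap(\pi)\le\frac{1}{1-\delta}\max_{i,s}\Gamma_i(s;\pi).
\end{equation}
We keep the assumption of \cite{MWPS} on the transitions.

\begin{assumption}\label{as:P}
$\zeta:=\min_{s,a,s'}P(s'|s,a)>0$.
\end{assumption}

Define the \emph{weights} $p(s'|s,a)=\delta(P(s'|s,a)-\zeta)\ge0$. For each $(s,a)$ they sum to
\[\bar\delta=\delta(1-|S|\zeta).\]
Replacing $\delta P$ by $p$ removes the term $\delta\zeta\sum_{s'}V(s';\pi)$ from the Bellman equation. This term does not depend on $(s,a)$. So, for each $\pi$, all values and Q-values shift by one common constant, and their differences are unchanged. In the proofs of Section \ref{sec:result} we compute them with the weights $p$. The Nash gap always refers to the original game.

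\section{Learning Dynamics and the Critical Discount Factor}\label{sec:result}

\subsection{Learning dynamics}

We recall Algorithm 1 of \cite{MWPS}. Write $\tilde\pi_i=(1-\theta_i)\pi_i+\theta_i\,\mathrm{Unif}(A_i)$, where $\theta_i\in(0,1)$. Player $i$ starts with any policy $\pi_i^0$ and with $q_i^0=0$. At time $t$ she observes $s^t$ and draws $a_i^t\sim\tilde\pi_i^t(s^t)$. After observing the payoff and $s^{t+1}$, she sets
\begin{align*}
q_i^{t+1}(s^t,a_i^t)&=q_i^t(s^t,a_i^t)+\alpha_i(\tilde n)\big[u(s^t,a^t)+\delta\,\pi_i^t(s^{t+1})^\top q_i^t(s^{t+1})-q_i^t(s^t,a_i^t)\big],\\
\pi_i^{t+1}(s^t)&=\pi_i^t(s^t)+\beta_i(n)\big[\br_i^t-\pi_i^t(s^t)\big].
\end{align*}
Here $n$ and $\tilde n$ count the visits to $s^t$ and to $(s^t,a_i^t)$, and $\br_i^t$ is a maximizer of $q_i^t(s^t,\cdot)$ chosen by any fixed rule. Other entries do not change. We use the polynomial step sizes suggested in \cite{MWPS}, which may differ between the players.

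\begin{assumption}\label{as:step}
$\alpha_i(n)=\bar\alpha_in^{-c_1}$ and $\beta_i(n)=\bar\beta_in^{-c_2}$, where $0<c_1<c_2\le1$ and $\bar\alpha_i,\bar\beta_i\in(0,1]$.
\end{assumption}

Both assumptions are in force from now on. Put
\[\theta=\max_i\theta_i,\qquad R=\frac{\max_i\bar\beta_i}{\min_i\bar\beta_i},\qquad\eta=\frac{\zeta^2}{16R}.\]

\subsection{Convergence analysis}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that in every team game with $K\bar\delta<1$, with probability one,
\[
\limsup_{t\to\infty}\Gap(\pi^t)\le\frac{C}{1-\delta}\left(\frac{K}{1-K\bar\delta}\right)^{1/2}\frac{\theta^{1/4}}{\eta^{3/4}} .
\]
\end{theorem}

The next theorem shows that $K$ cannot be replaced by a smaller number.

\begin{theorem}\label{thm:lower}
Let $m\ge2$ and $\delta>1/K$. There are constants $c,C>0$ and an integer $m_2$, depending only on $m$ and $\delta$, with the following property. Suppose that $\theta_1=\theta_2=\theta<c$ and $\bar\beta_2/\bar\beta_1\ge C\log(1/\theta)$. Then there is a team game with discount factor $\delta$ and
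\[|A_1|=m,\qquad|A_2|=m_2,\qquad|S|\le C\log(1/\theta),\qquad\zeta\ge c/|S|,\]
in which, from every initial state and policy, $\limsup_t\Gap(\pi^t)\ge c$ with positive probability.
\end{theorem}

\begin{corollary}\label{cor}
Fix $m\ge2$ and $\delta\in(0,1)$. The following are equivalent.
\begin{itemize}
\item[(a)] There is a polynomial $f$ such that, in every team game with these $m$ and $\delta$, the policies converge almost surely to $\mathsf{NE}(\epsilon)$ whenever $1/\theta\ge f(1/\epsilon,|S|,|A_2|,1/\zeta,R)$.
\item[(b)] $\delta\le1/(2^m-m)$.
\end{itemize}
\end{corollary}

\begin{proof}
Under (b) we have $1-K\bar\delta\ge|S|\zeta$, so Theorem \ref{thm:upper} gives (a). If (b) fails, apply Theorem \ref{thm:lower} with $\bar\beta_2/\bar\beta_1=C\log(1/\theta)$ and take $\epsilon=c/2$. Every argument of $f$ is then $O(\log(1/\theta))$, so (a) fails for small $\theta$.
\end{proof}

To prove the theorems, we first remove the randomness. The \emph{perceived} Q-function and value of player $i$ are
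\[\tilde Q_i(s,a_i;\pi)=Q_i(s,a_i;\pi_i,\tilde\pi_{-i}),\qquad W_i(s;\pi)=V(s;\pi_i,\tilde\pi_{-i}).\]

\begin{definition}[$\nu$-path]
A $\nu$-path is a continuous curve of policy profiles $(\varpi^\tau)_{\tau\ge0}$ that solves
\[\dot\varpi_i(s)=\gamma_i(s)\big(\br_i(s)-\varpi_i(s)\big),\]
where $\gamma_i(s)$ and $\br_i(s)\in\Delta(A_i)$ are piecewise constant in $\tau$ and satisfy:
\begin{itemize}
\item[(i)] $\gamma_i(s)\in[\eta,1]$ and $\gamma_2(s)/\gamma_1(s)\ge\bar\beta_2/(2\bar\beta_1)$;
\item[(ii)] every action in the support of $\br_i(s)$ maximizes $\tilde Q_i(s,\cdot\,;\varpi^\tau)$ up to $\nu$.
\end{itemize}
We say that the actions in this support are \emph{chosen} at time $\tau$.
\end{definition}

\begin{lemma}\label{lem:path}
(a) With probability one, for every $\nu>0$ there is a $\nu$-path with the same limit points as $(\pi^t)$.

(b) Let $\pi^*$ be a pure policy profile on $S'\subseteq S$. Suppose that after $P$ is replaced by some other positive kernel, $\pi_i^*(s)$ is the unique maximizer of $Q_i(s,\cdot\,;\pi)$ for all $i$, $\pi$ and $s\in S'$. Then in the original game, for every $\nu>0$, with positive probability the path in (a) can be taken to start within total variation distance $\nu$ of $\pi^*$ on $S'$.
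\end{lemma}

The proof is in Appendix \ref{app:path}. The next lemma concerns a single stage game, and it is the source of the number $K$. For a matrix $M$, write $M(x,y)=x^\top My$. We identify a row $a$ with the vertex $e_a$ of the simplex, and similarly for columns.

\begin{lemma}\label{lem:osc}
Let the matrix $M_\tau$ and the mixed actions $x_\tau,y_\tau$ be continuous in $\tau$. Suppose that $M_\tau$ has $m$ rows and that $U-w\le M_\tau\le U$ entrywise, for a fixed matrix $U$ with entries in $[-2,2]$. Let $v_\tau=M_\tau(x_\tau,y_\tau)$, and let $\Gamma_\tau$ be the sum of the two players' gains from best responding in $M_\tau$. Suppose that, for some $\varrho\in(0,1]$, the function $v_\tau$ is strictly increasing near every time at which $\Gamma_\tau>\varrho$. Then
\[\limsup v_\tau-\liminf v_\tau\le K\,(w+6\sqrt\varrho).\]
\end{lemma}

\begin{proof}
Put $h=\sqrt\varrho$. The function $F(x)=\max_{a_2}U(x,a_2)$ is convex, and
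\begin{equation}\label{eq:F}
v_\tau\le F(x_\tau)\le v_\tau+w+\Gamma_\tau .
\end{equation}
For a nonempty set $I$ of rows, define
\[F_I=\min_{x\in\Delta(I)}F(x),\qquad J_I=[F_I-w-5h,\ F_I+h].\]
We claim that every $v$ with $\liminf v_\tau<v<\limsup v_\tau-w-5h$ lies in some $J_I$ with $|I|\ge2$. There are $K-1$ such intervals, each of length $w+6h$, so the claim proves the lemma.

Choose $\tau_0$ with $v_{\tau_0}>v+w+5h$, and let $\tau_1$ be the first later time with $v_{\tau_1}=v$. Then $\Gamma_{\tau_1}\le\varrho$. Write $M,x,y$ for the data at $\tau_1$, and let
\[I=\{a:M(a,y)\ge v-h\}.\]
This set is nonempty, and $F_I\ge v-h$ because $F(\cdot)\ge M(\cdot,y)$. Each row outside $I$ is worse than the best row by more than $h$, so $x$ has mass at most $\varrho/h=h$ outside $I$. Moving this mass into $I$ changes $F$ by at most $4h$. By \eqref{eq:F}, $F_I\le v+w+5h$. Thus $v\in J_I$, and we are done if $|I|\ge2$.

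Suppose that $I=\{a\}$. Then
\[v\le M(a,y)\le F(e_a)\le v+w+5h.\]
It suffices to find $a'\ne a$ with $F_{\{a,a'\}}\ge v$. Indeed, $F_{\{a,a'\}}\le F(e_a)$ then gives $v\in J_{\{a,a'\}}$.

If there is no such $a'$, each edge at $a$ contains a point $p_{a'}=(1-t_{a'})e_a+t_{a'}e_{a'}$ with $F(p_{a'})<v$, and necessarily $t_{a'}>0$. Every point $z$ of the simplex can be written as
\begin{equation}\label{eq:affine}
z=(1-L(z))\,e_a+\sum_{a'\ne a}\frac{z_{a'}}{t_{a'}}\,p_{a'},\qquad L(z)=\sum_{a'\ne a}\frac{z_{a'}}{t_{a'}} .
\end{equation}
If $L(z)\le1$, convexity gives $F(z)\le F(e_a)<v_{\tau_0}$. Hence $L(x_{\tau_0})>1$. If $L(z)\ge1$, then \eqref{eq:affine}, together with $M(a,y)\ge v>M(p_{a'},y)$, gives $M(z,y)<v$. Hence $L(x_{\tau_1})<1$. So $L(x_\tau)=1$ at some $\tau\in(\tau_0,\tau_1)$. At that time $v_\tau\le F(x_\tau)<v$ by convexity, contrary to the choice of $\tau_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
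By Lemma \ref{lem:path}(a), it suffices to bound the limiting gap along a $\theta$-path. Since $\bar\delta<1/2$, values computed with the weights $p$ lie in $[-2,2]$.

Couple the play with and without the partner's exploration. The two plays first differ at stage $t$ with probability at most $\theta$, and this changes the payoff by at most $4\bar\delta^{\,t}$. Hence $|\tilde Q_i-Q_i|\le8\theta$, and chosen actions maximize $Q_i$ up to $17\theta$.

Write $\Gamma=\Gamma_1+\Gamma_2$, and let $p_\varpi$ be the matrix of weights under $\varpi$. Differentiating the Bellman equation gives $\dot V=(\mathrm{Id}-p_\varpi)^{-1}d$, where
\[d(s)=\sum_i\gamma_i(s)\,Q_i(s)^\top\big(\br_i(s)-\varpi_i(s)\big)\ge\eta\Gamma(s)-34\theta .\]
The inverse matrix is nonnegative, with diagonal entries at least 1 and row sums at most 2. Therefore
\begin{equation}\label{eq:drift}
\dot V(s)\ge\eta\big(\Gamma(s)-\varrho/2\big),\qquad\varrho:=136\,\theta/\eta .
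\end{equation}
We may assume $\varrho\le1$, since otherwise the theorem follows from $\Gap\le2/(1-\delta)$.

Let $\Omega=\max_s[\limsup V(s)-\liminf V(s)]$ along the path. The stage game at $s$ is
\[M_\tau(a)=u(s,a)+\sum_{s'}p(s'|s,a)V(s';\varpi^\tau).\]
For any $w>\bar\delta\Omega$, each entry eventually stays in a range of width $w$. By \eqref{eq:drift}, Lemma \ref{lem:osc} applies at every state. It gives $\Omega\le K(\bar\delta\Omega+6\sqrt\varrho)$, that is,
\begin{equation}\label{eq:Omega}
\Omega\le\frac{6K\sqrt\varrho}{1-K\bar\delta}.
\end{equation}

Finally, the policies and the values move at speeds bounded by absolute constants. So $\Gamma(s)$ is $\Lambda$-Lipschitz in time for an absolute constant $\Lambda$. If $\Gamma(s)=G\ge2\varrho$ at some time, then $\Gamma(s)\ge G/2$ for a further time $G/(2\Lambda)$. By \eqref{eq:drift}, $V(s)$ then rises by at least $\eta G^2/(8\Lambda)$. Hence
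\[\limsup\Gamma(s)\le\max\big\{2\varrho,\ \sqrt{8\Lambda\Omega/\eta}\big\}.\]
The theorem follows from \eqref{eq:gap} and \eqref{eq:Omega}.
\end{proof}

\subsection{Sharpness of the threshold}

We now build a state, called a \emph{ratchet}, that nearly attains the bound of Lemma \ref{lem:osc}. We then stack ratchets in levels, so that each level multiplies the oscillation of the level below by nearly $K\delta$.

List the integers $1,\dots,2^m-1$ in increasing order, omitting $2,4,\dots,2^{m-1}$. Their binary supports $I_1,\dots,I_K\subseteq A_1$ are the \emph{faces}. For $m=3$ they are
\[\{1\},\quad\{1,2\},\quad\{1,3\},\quad\{2,3\},\quad\{1,2,3\}.\]
We have $I_1=\{1\}$ and $I_K=A_1$, and no face is contained in an earlier one. Consecutive faces intersect, because consecutive integers in the list either share their leading bit or are both odd. Write $o_k(x)$ for the mass of $x\in\Delta(A_1)$ outside $I_k$.

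The idea is as follows. Player 2 has one column for each face. Earlier columns pay more, but a column is heavily penalized when player 1 has mass outside its face. While player 1 mixes evenly on $I_k$, all earlier columns are therefore unattractive. She moves to $I_{k+1}$ through $I_k\cap I_{k+1}$, and the mass that she leaves behind keeps the earlier columns unattractive on the way. The small incentives that steer her come from exploration.

\paragraph{Constants.}
Fix $1/K<\lambda<\bar\delta<\delta$. Choose $r\in(0,1/20]$ such that $K'=1+(K-1)(1-2r)$ satisfies $\lambda K'>1$. Put
\[\kappa=\frac{\bar\delta-\lambda}{4},\qquad C_k=\Big(\frac{8m^2(K+11)}{r}\Big)^{K+1-k},\qquad\mu=\frac{r}{20mC_1}.\]
Next choose positive constants $\rho$, $b$ and an upper bound on $\theta$, in this order, each small in terms of the earlier ones. The notation $O(\rho)$ hides factors that depend only on $m$. Two more parameters, $\chi$ and then $\nu$, are chosen last, after $\theta$ and the step sizes. We write $o(1)$ for terms of size $O(\chi+\nu)$.

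Let $\Xi$ be a finite Euclidean $\rho$-net of $\Delta(A_1)$ that contains $e_1$. Let $A_2=\{1,\dots,K\}\times\Xi$, and number its elements $1,\dots,m_2$.

We specify payoffs and weights $p$. Unspecified payoffs are zero. At each $(s,a)$, the unused part of the total weight $\bar\delta$ goes to a state $\varnothing$, which has no other payoffs or weights. The kernel is $P=p/\delta+\zeta$ with $\zeta=(1-\bar\delta/\delta)/|S|$. We also include a state $\star$ with constant payoff 1, which is used only to apply Lemma \ref{lem:path}(b).

\paragraph{Private costs.}
For $i=1,2$, add a state $z_i$ with payoff $-(|A_i|/m_2)\one\{a_i=2\}$. Player $i$ never chooses action 2 there. We consider only $\nu$-paths on which its probability starts, and hence stays, at most $\nu$. Then
\[W_i(z_i)=O(\nu),\qquad W_{-i}(z_i)=-\theta/m_2+O(\nu).\]
To \emph{charge} player $i$ an amount $f(s,a)\in[0,1]$ means to put weight $\kappa f(s,a)$ on $z_{-i}$. Up to $O(\nu)$, player $i$ perceives a cost $\sigma f(s,a)$, where
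\[\sigma=\kappa\theta/m_2,\]
while her partner perceives no cost and the true value is unaffected.

\paragraph{Gates.}
A \emph{gate} is a state $g$ with variables $g_i=2\varpi_i(g,1)-1\in[-1,1]$. Its \emph{output} is $g_2$. It \emph{displays} $+$ or $-$ if both variables are within $\rho$ of $+1$ or of $-1$, respectively. It comes with a \emph{drive} $L_g$, which is an affine function of the outputs of gates.

At $g$, charge player 1 the amount $\one\{a_2=1\}$. Charge player 2 the amount $\chi$ if exactly one player uses action 1. All further weights at $g$ will be $O(\chi)$, so
\begin{equation}\label{eq:gatevalue}
W_1(g)=-\sigma\tilde\varpi_2(g,1)+o(1),\qquad W_2(g)=o(1).
\end{equation}
Since $\tilde\varpi_2(g,1)$ is a nonconstant affine function of $g_2$, we can write $L_g=\sum_sk_sW_1(s)+o(1)$, with $s$ ranging over the gates and $z_2$. Put weight $\chi\max(k_s,0)$ on $s$ if $a_1=1$, and weight $\chi\max(-k_s,0)$ otherwise. Player 1 then perceives an advantage $\chi(L_g+o(1))+O(\nu)$ for action 1. These weights do not depend on $a_2$, so player 2 simply wants to imitate player 1. Thus, for any $\omega>0$ and small enough $\chi$ and $\nu$,
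\begin{equation}\label{eq:gate}
\pm L_g\ge\omega/2\ \Rightarrow\ \dot g_1=\gamma_1(g)(\pm1-g_1),\qquad
\pm g_1\ge1/4\ \Rightarrow\ \dot g_2=\gamma_2(g)(\pm1-g_2).
\end{equation}

\begin{lemma}\label{lem:control}
Let $\Psi:\{+,-\}^N\to\{+,-\}^N$ be a map in which each output bit depends on a bounded number of input bits. Let $\mathbf z$ be a word and let $T>0$. There are $\omega>0$ and a network of $O(N)$ gates, with $N$ designated gates and a pure initial policy, such that the following holds on every path that obeys \eqref{eq:gate} and starts close enough to that policy.

The designated gates display $\mathbf z$ from time zero, and then $\Psi(\mathbf z),\Psi^2(\mathbf z),\dots$ in turn, each word for time at least $T$. A gate whose bit is the same in two consecutive words keeps displaying it in between. The number of gates does not depend on $T$ or $\eta$.
\end{lemma}

The proof is in Appendix \ref{app:control}. Nothing is asserted about a gate while its bit is changing, and we will allow it to behave arbitrarily then.

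\paragraph{Ratchets.}
Level 0 has two states. The state $X_0^-$ is a gate at which player 2 is also charged $\one\{a_1=1\}$. This changes $W_2$ at that gate but leaves \eqref{eq:gate} intact. At $X_0^+$, player 2 is charged $1/2$. Put
\[w_1=\frac{\lambda\sigma}2,\qquad w_{\ell+1}=\lambda K'w_\ell,\qquad\bar w=\frac{\rho b\kappa}{C_1m_2},\]
and let $n$ be the largest index with $w_n\le\bar w$. Then $n=O(\log(1/\theta))$ and $w_n\ge\bar w/K$.

Each level $\ell=1,\dots,n$ has two ratchets $X_\ell^j$, $j\in\{+,-\}$. Each ratchet has its own gates $\mathsf h_1,\dots,\mathsf h_K$ (``hold'') and $\mathsf v_1,\dots,\mathsf v_K$ (``valve''). A \emph{command} is a subset of these gates. It is displayed when its members display $+$ and the others display $-$. Define the signs
\[\phi(+,k)=(-1)^{k-1},\qquad\phi(-,k)=-(-1)^{K-k}.\]
They alternate in $k$ and satisfy $\phi(-j,K)=-\phi(j,1)$.

At $X_\ell^j$, player 1 picks a \emph{row} $a$, and player 2 picks a \emph{column} $k$ and a \emph{report} $\xi\in\Xi$. The consequences are as follows.
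\begin{itemize}
\item The common payoff is $-w_\ell\big[(1-2r)k+C_k\one\{a\notin I_k\}\big]$.
\item Weight $\lambda$ goes to $X_{\ell-1}^{\phi(j,k)}$.
\item Player 1 is charged $b\,\xi_a$, and player 2 is charged $b\|\xi-e_a\|_2^2/2$.
\item For every $l$ with $a\notin I_l$, weight $2b$ goes to $\mathsf h_l$. If also $o_l(\xi)\le1/(4m)$, weight $2b$ goes to $\mathsf v_l$.
\end{itemize}
For small $b$, the weights sum to less than $\bar\delta$, and these payoffs are at most $\bar\delta/8$ in absolute value.

Let $D_\ell=W_2(X_\ell^+)-W_2(X_\ell^-)$. We say that level $\ell$ is \emph{bounded} if $|\lambda D_\ell|\le10w_{\ell+1}$ at all times. It \emph{shows $j$} when $|\lambda D_\ell-jw_{\ell+1}|\le rw_{\ell+1}$. Level 0 is bounded, and it shows whichever sign the gate $X_0^-$ displays.

\paragraph{Behavior of one ratchet.}
Fix $X=X_\ell^j$, and suppose that level $\ell-1$ is bounded. Write $w=w_\ell$ and $x=\varpi_1(X)$, and let $\tilde x$ be $x$ with exploration. Measure time so that $\gamma_1(X)=1$. Then $\dot x_a\ge-x_a$, with equality when row $a$ is not chosen. By the hypothesis on the step sizes, we may assume $\gamma_2(X)\ge\rho^{-1}\log(1/\theta)$.

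An action of player 2 is \emph{active} at time $\tau$ if it is chosen at some time in $[\tau-\rho,\tau]$. Its column, face and report are then also called active. Her policy has mass at most $\theta$ on inactive actions.\footnote{For $\tau<\rho$ we also count her initial action $(1,e_1)$ as active. During this time the ratchet only has to stay at $x\approx e_1$. The argument for this uses only that active faces contain row 1 and that active reports are accurate, and both are true of the initial action.} Put
\[G_k=-(1-2r)k+\frac\lambda wW_2\big(X_{\ell-1}^{\phi(j,k)}\big),\qquad E_k=C_ko_k(x).\]
Up to $o(1)$ and a term of size at most $b\sigma$ that does not depend on her action, player 2's perceived Q-function is
\[w\big(G_k-C_ko_k(\tilde x)\big)-\tfrac12b\sigma\|\xi-\tilde x\|_2^2 .\]
Hence active reports are within $O(\rho)$ of $x$. Also, if column $k$ is active at $\tau$, then for some $\tau'\in[\tau-\rho,\tau]$,
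\begin{equation}\label{eq:active}
G_k(\tau')-E_k(\tau)\ge G_l(\tau')-E_l(\tau)-r/4\quad\text{for all }l.
\end{equation}
Since $E_K=0$ and level $\ell-1$ is bounded, this gives
\begin{equation}\label{eq:block}
E_k\le K+10\quad\text{for every active column }k.
\end{equation}
Moreover, because $b$ and $\theta$ are small,
\begin{equation}\label{eq:value}
W_2(X)/w\text{ is within }r/10\text{ of a weighted average of }G_k-E_k\text{ over active }k.
\end{equation}

We turn to player 1. The bound $w\le\bar w$ gives $\theta wC_1\le\rho b\sigma$. By \eqref{eq:gatevalue}, her perceived Q-value for row $a$ is, up to a term independent of $a$,
\begin{equation}\label{eq:row}
-w\sum_{k\text{ active}}\tilde y_kC_k\one\{a\notin I_k\}-b\sigma\big(x_a+f_a+O(\rho)\big).
\end{equation}
Here $\tilde y_k$ is the probability that player 2 plays column $k$, and
\[f_a=2\sum_{l:\,a\notin I_l}\Big(\tilde\varpi_2(\mathsf h_l,1)+\tilde\varpi_2(\mathsf v_l,1)\Pr\big[o_l(\xi)\le\tfrac1{4m}\big]\Big).\]
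Call row $a$ \emph{free} if $f_a=O(\rho)$. Say that $a'$ \emph{covers} $a$ if every active face containing $a$ also contains $a'$, and $f_{a'}\le f_a+O(\rho)$. Three rules follow from \eqref{eq:row}.
\begin{itemize}
\item[(R1)] If $a'$ covers $a$, then $a$ is not chosen when $x_a-x_{a'}\ge\mu$. So, while $a'$ covers $a$, the inequality $x_a-x_{a'}\le\mu$ is preserved, and after time $\tau$ we have $x_a-x_{a'}\le\max(\mu,e^{-\tau})$.
\item[(R2)] If some free row lies in all active faces, then no row with $f_a\ge3/2$ is chosen.
\item[(R3)] If some row lies in all active faces, then no row outside all active faces is chosen. This uses $w\ge\lambda\sigma/2$ and the smallness of $b$.
\end{itemize}

Say that $x$ is \emph{balanced on $I$} if $x_a-x_{a'}\le\mu$ for all $a\in A_1$ and $a'\in I$. Every row of $I$ then has mass at least $1/m-\mu>1/(2m)$. The ratchet is \emph{parked at $k$} if the command $\{\mathsf h_k\}$ is displayed, $x$ is balanced on $I_k$, and $o_k(x)\le\mu$.

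\begin{lemma}\label{lem:ratchet}
Suppose that level $\ell-1$ is bounded and that commands are supplied as in Lemma \ref{lem:control}, with $\eta T$ a large enough constant.
\begin{itemize}
\item[(a)] A ratchet parked at $k$ stays parked until its command changes, and all active faces contain $I_k$.
\item[(b)] (Reset.) If it is parked at $K$, then the command $\{\mathsf h_1\}$ parks it at $1$.
\item[(c)] (Advance.) Suppose that it is parked at $k<K$. Then the successive commands
\[\{\mathsf v_{k+1}\},\qquad\{\mathsf v_{k+1},\mathsf h_{k+1}\},\qquad\{\mathsf h_{k+1}\}\]
park it at $k+1$, provided level $\ell-1$ shows $\phi(j,k+1)$ during these commands and for time $\rho$ before them.
\end{itemize}
\end{lemma}

\begin{proof}
Each invariance claim below follows by considering the first time at which it could fail. The inequalities that exclude columns have slack, and $x$ is continuous.

Suppose that $x$ is balanced on $I_k$ and that the rows of $I_k$ are free. A column $l$ whose face misses a row of $I_k$ has $E_l\ge C_l/(2m)$, so it is inactive by \eqref{eq:block}. The rows of $I_k$ therefore cover all rows. By (R1) and (R2):
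\begin{quote}
(H) $x$ stays balanced on $I_k$ as long as the rows of $I_k$ are free. If $\mathsf h_k$ displays $+$, then $o_k(x)$ also decays at unit rate.
\end{quote}
This proves (a). It also proves (b), because balance on $I_K$ implies balance on $I_1$, and neither $\mathsf h_K$ nor $\mathsf h_1$ contributes to $f_1$.

For (c), the hypothesis on level $\ell-1$ gives
\begin{equation}\label{eq:window}
r\le G_{k+1}-G_k\le3r,\qquad G_l\le G_k-1\quad(l\ge k+2).
\end{equation}

\emph{Case 1: $I_k\subset I_{k+1}$.} During the first command, including the transition to it, the rows of $I_k$ are free. So (H) applies, and active columns have index at least $k$. While $o_{k+1}(x)\le2\mu$, \eqref{eq:active} and \eqref{eq:window} leave only column $k+1$ active, and then $o_{k+1}(x)$ decreases by (R3). Once $\mathsf h_k$ displays $-$, the rows of $I_{k+1}$ cover all rows, so $x$ becomes balanced on $I_{k+1}$ by (R1). Now (H) for $I_{k+1}$ handles the other two commands.

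\emph{Case 2: $I_k\not\subset I_{k+1}$.} While $x$ is balanced on $I_k$, we have $o_{k+1}(x)>1/(2m)$, so $\mathsf v_{k+1}$ contributes only $O(\rho)$ to each $f_a$. Hence (H) applies during the first command. While $o_k(x)\le2\mu$, only column $k$ is active, by \eqref{eq:active} and \eqref{eq:window}. So $o_k(x)\le\mu$ persists by (R3).

Consider the second command, including the transition to it. We claim that no column other than $k$ and $k+1$ becomes active. As long as this holds, the following four statements are true.

\begin{enumerate}
\item A row of $I_k\cap I_{k+1}$ is free and lies in all active faces. By (R2), $o_{k+1}(x)$ decays at unit rate once $\mathsf h_{k+1}$ displays $+$. Because of $\mathsf v_{k+1}$, it also does so whenever $o_{k+1}(x)\le1/(5m)$. Thus $E_{k+1}$ first reaches $4r$ at some time $\tau_0$, decreases from then on, and reaches $r/2$ at some time $\tau_1$.

\item Before $\tau_0$, column $k+1$ is inactive and $o_k(x)\le\mu$. Indeed, while $o_k(x)\le2\mu$, activity of column $k+1$ would require $E_{k+1}\le3r+E_k+r/4<4r$. So only column $k$ is active, and (R3) applies. Consequently $\min(E_k,E_{k+1})\le4r$ at all times.

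\item By (R3), the rows outside $I_k\cup I_{k+1}$ keep total mass at most $\mu$. Every row of $I_k$ covers every row of $I_k\setminus I_{k+1}$. By (R1), every row of $I_k$ therefore has mass at least $o_{k+1}(x)/m-2\mu$. Up to $\tau_1$ this is at least $r/(4mC_{k+1})$. Up to $\tau_1+\log(2m)$, these masses are then at least $r/(8m^2C_{k+1})$.

\item After $\tau_1$, column $k$ is inactive by \eqref{eq:active} and \eqref{eq:window}. So the rows of $I_{k+1}$ cover all rows. By (R1), each has mass at least $1/(2m)$ from time $\tau_1+\log(2m)$ on, and $x$ is balanced on $I_{k+1}$ from time $\tau_1+\log(1/\mu)$ on.
\end{enumerate}

Statement 2, with \eqref{eq:active} and \eqref{eq:window}, excludes the columns $l\ge k+2$. A face $I_l$ with $l<k$ misses a row of $I_k$ and a row of $I_{k+1}$. By statements 3 and 4 and the choice of the constants $C_l$, we have $E_l\ge K+11$ at all times, so \eqref{eq:block} excludes column $l$. This proves the claim.

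Thus $x$ is balanced on $I_{k+1}$ within a bounded time after the second command is displayed. Finally, (H) handles the third command.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{The schedule.} All ratchets start parked at 1. The procedure $\Set(0,j)$ makes the gate $X_0^-$ display $j$. For $\ell\ge1$, the procedure $\Set(\ell,j)$ is:
\begin{enumerate}
\item If $X_\ell^{-j}$ has the command $\{\mathsf h_1\}$, then for $k=1,\dots,K-1$ call $\Set(\ell-1,\phi(-j,k+1))$ and advance $X_\ell^{-j}$ from $k$ to $k+1$.
\item Call $\Set(\ell-1,\phi(j,1))$.
\item If $X_\ell^j$ has the command $\{\mathsf h_K\}$, reset it.
\end{enumerate}
The schedule alternates $\Set(n,+)$ and $\Set(n,-)$ forever. Each change of command, call and return takes one step. We insert an idle step before and after each return, which absorbs the delay $\rho$ in \eqref{eq:active}.

Each level needs a bounded number of bits to store its commands, its argument, its position in the procedure, and whether it has control. One step updates these bits from those of the same and the adjacent levels. Lemma \ref{lem:control} therefore runs the schedule with $O(n)$ gates. This fixes $|S|=O(\log(1/\theta))$, $\zeta$ and $\eta$. We then choose $T$, $\omega$, $\chi$ and $\nu$, in this order.

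Let $\pi^*$ be the initial policy of Lemma \ref{lem:control} at the gates, row 1 and action $(1,e_1)$ at the ratchets, and action 1 elsewhere. Consider any $\nu$-path that starts within $\nu$ of $\pi^*$ on $S'=S\setminus\{\varnothing,\star\}$.

\emph{Amplification.} We show by induction that level $\ell$ is bounded, and that it shows $j$ from the return of $\Set(\ell,j)$ until the next call at level $\ell$. This is true for $\ell=0$. Assume it for $\ell-1$. By Lemma \ref{lem:ratchet}, the ratchets at level $\ell$ carry out their commands.

At a parked ratchet, active columns have $E_k\le C_1\mu\le r/10$. While a ratchet advances or resets, level $\ell-1$ shows a sign, so \eqref{eq:active} gives $E_k\le K+1$ for active columns. At any time, the numbers $G_k$ of the two ratchets lie in a common interval of length $K+9$. By \eqref{eq:value},
\[|D_\ell|\le(2K+11)w_\ell\le10K'w_\ell .\]
So level $\ell$ is bounded.

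After $\Set(\ell,j)$, the ratchet $X_\ell^{-j}$ is parked at $K$, so only column $K$ is active there. The ratchet $X_\ell^j$ is parked at 1, and level $\ell-1$ shows $\phi(j,1)$. At $X_\ell^j$ we therefore have
\begin{equation}\label{eq:top}
G_1\ge G_l+1\qquad(l\ge2),
\end{equation}
and only column 1 is active. Using \eqref{eq:value} and $\phi(-j,K)=-\phi(j,1)$, we get
\[\Big|\frac{jD_\ell}{w_\ell}-(K-1)(1-2r)-1\Big|\le r+\frac{3r}{10}\le rK'.\]
Since $w_{\ell+1}=\lambda K'w_\ell$, level $\ell$ shows $j$. This completes the induction.

\emph{The gap.} A ratchet at level $n$ is reset infinitely often. During a reset, \eqref{eq:top} holds and $E_1$ passes through $1/4$. At that moment only column 1 is active, by \eqref{eq:active}. The true values of the gates and of $z_1,z_2$ are $o(1)$, and the weight on level $n-1$ does not depend on the row. So the true one-stage gain of player 1 from row 1 is at least
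\[w_n\Big(\frac{1-\theta}4-\theta C_1\Big)-o(1)\ge\frac{w_n}5\ge\frac{\bar w}{5K}.\]
The last quantity depends only on $m$ and $\delta$. By \eqref{eq:gap}, the path has a limit point with at least this Nash gap.

\emph{Positive probability.} Keep the payoffs, and define other weights as follows. From $s\in S'$, put weight $\bar\delta/2$ on $\star$ for each player who plays $\pi_i^*(s)$. Send all remaining weight, from every state, to $\varnothing$. The ratchet payoffs are at most $\bar\delta/8$ in absolute value, and action 1 is costless at $z_1$ and $z_2$. So $\pi_i^*(s)$ uniquely maximizes $Q_i(s,\cdot\,;\pi)$ in the resulting game, for every $\pi$ and $s\in S'$. Lemma \ref{lem:path}(b) now gives the theorem.
\end{proof}

\section{Conclusions}\label{sec:conc}

For two independent actor-critic learners with a common reward, one of whom has $m$ actions, inverse-polynomial exploration guarantees approximate equilibrium exactly when $\delta\le1/(2^m-m)$. Since team games are Markov potential games, the negative result also applies to that larger class. In particular, the super-level set in the theorem of \cite{MWPS} cannot be replaced by $\mathsf{NE}(\epsilon)$ under any polynomial condition on the exploration probabilities.

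Several questions remain. Our examples use a second player whose step sizes are larger by a factor of order $\log(1/\theta)$, and who has more actions than the first. We do not know the critical discount factor for equal step sizes, for equal action sets, or for three or more players. The examples are finely tuned, and we prove failure only with positive probability. We also do not claim that the exponent $1/4$ in Theorem \ref{thm:upper} is optimal.

\appendix

\section{Proof of Lemma \ref{lem:path}}\label{app:path}

In this appendix, Q-values are those of the original game. Whatever the past, the next state is $s$ with probability at least $\zeta$. The next state-action pair of player $i$ is $(s,a_i)$ with probability at least $\zeta\theta_i/|A_i|$. Call a time interval \emph{regular} if all empirical frequencies in it are at least half of these bounds. By Azuma's inequality and the Borel--Cantelli lemma, almost surely $[0,t)$ is regular for all large $t$.

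Fix $c$ with $c_1<c<\min(2c_1,c_2)$. Condition on a regular history of length $t_0$, and divide the future into blocks with endpoints $t_{k+1}=t_k+\lceil t_k^c\rceil$.

\emph{The critic.} The estimates are bounded by $1/(1-\delta)$. Within block $k$, the critic of player $i$ obeys, coordinatewise,
\[q^{t+1}=q^t+\alpha^t(\mathcal T^tq^t-q^t)+N^{t+1}-N^t.\]
Here $\alpha^t$ is the step size at the visited coordinate and zero elsewhere. The operator $\mathcal T^t$ is the policy evaluation operator of $(\pi_i^t,\tilde\pi_{-i}^t)$, a $\delta$-contraction with fixed point $\tilde Q_i(\pi^t)$. The process $N$ is a martingale with $N^{t_k}=0$. If $[0,t_k)$ is regular, its increments are $O(t_k^{-c_1})$.

Call the block \emph{good} if it is regular and $\max_t\|N^t\|_\infty\le t_k^{(c-2c_1)/4}$ for both players. Given that the earlier blocks are good, Azuma's maximal inequality bounds the probability of failure by $\exp(-t_k^{c'})$, for some $c'>0$ and large $t_0$. So all blocks are good with probability tending to one as $t_0\to\infty$, uniformly over regular histories. We work on this event. Below, $o(1)$ denotes deterministic bounds that vanish as $t_k\to\infty$.

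In block $k$, the policy moves by $O(t_k^{c-c_2})=o(1)$. The critic step sizes of each coordinate sum to at least a constant times $t_k^{c-c_1}$, which tends to infinity. The vector $\hat q^t=q^t-N^t-\tilde Q_i(\pi^{t_k})$ satisfies, coordinatewise,
\[|\hat q^{t+1}|\le(1-\alpha^t)|\hat q^t|+\alpha^t\big(\delta\|\hat q^t\|_\infty+o(1)\big).\]
Let $\mathcal E_k=\|q^{t_k}-\tilde Q_i(\pi^{t_k})\|_\infty$. Induction gives $\|\hat q^t\|_\infty\le\mathcal E_k+o(1)$ within the block. Substituting this bound back gives $\mathcal E_{k+1}\le\delta\mathcal E_k+o(1)$. Hence there is $k_0$, depending only on $\nu$ and $\delta$, such that for large $t_0$ the critic error is at most $\nu/4$ from block $k_0$ on.

\emph{The actor.} Over block $k$,
\[\pi_i^{t_{k+1}}(s)-\br_i(s)=e^{-B_i(s)}\big(\pi_i^{t_k}(s)-\br_i(s)\big).\]
Here $\br_i(s)$ is a convex combination of the greedy choices made at $s$, and $B_i(s)$ is the sum of $-\log(1-\beta_i(n))$ over the visits to $s$.

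Give the block the duration $d_k=4\zeta^{-1}\lceil t_k^c\rceil t_k^{-c_2}\max_i\bar\beta_i$, and interpolate with rates $\gamma_i(s)=B_i(s)/d_k$. The state counters lie in $[\zeta t_k/2,\,2t_k]$, the block is regular, and $\beta\le-\log(1-\beta)\le2\beta$ for small $\beta$. These facts give condition (i) in the definition of a $\nu$-path. Condition (ii) holds from block $k_0$ on, by the bound on the critic error. Since $d_k\to0$ and $\sum_kd_k=\infty$, we obtain a $\nu$-path with the same limit points as $(\pi^t)$. It starts within $o(1)$ of $\pi^{t_0}$. Letting $t_0\to\infty$, and intersecting over $\nu=1,\frac12,\frac13,\dots$, proves (a).

For (b), apply (a) under the other kernel. By compactness, $\pi_i^*(s)$ is best by a uniform margin, so $\pi^t\to\pi^*$ on $S'$ almost surely. Also, frequencies are eventually at least half of the lower bounds for that kernel. In our application the two kernels have the same $\zeta$, so there are arbitrarily long regular histories that end within $\nu/2$ of $\pi^*$ on $S'$.

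In general, let $P'$ be the other kernel. Running under $P'$ with additional visits could be needed to restore the frequencies if $\min P'<\zeta$; we therefore read ``some other positive kernel'' in (b) as a kernel with all entries at least $\zeta$, which is the only case used.

The iterates are functions of the state-action history and do not otherwise depend on the kernel. Since $P$ is positive, each of these histories also has positive probability in the original game. Conditioning on a long enough one and applying the argument above proves (b). \qed

\section{Proof of Lemma \ref{lem:control}}\label{app:control}

Choose $T_1$ with $2e^{-\eta T_1}\le\rho\le1/8$. By \eqref{eq:gate}, a gate whose drive is at least $\omega/2$ displays $+$ after time $2T_1$. It keeps displaying $+$ while this bound on the drive holds. The same is true with signs reversed. No variable approaches $\pm1$ at an exponential rate greater than 1.

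\emph{The clock.} Take two gates $f,g$ with drives
\[L_f=f_2-(1+\omega)g_2,\qquad L_g=g_2+(1+\omega)f_2.\]
Suppose that $f$ displays $+$, $g$ displays $-$, and $1+g_2\le\omega$. Let $\tau^*$ be the first time at which $g_2=0$. Until then $L_f\ge f_2$, so $f$ keeps displaying $+$ and $f_2$ moves towards 1. Write
\[L_g=(1+g_2)+\omega-(1+\omega)(1-f_2).\]
While $1-f_2\ge4\omega$, we have $L_g\le-2\omega$, and $g$ keeps moving towards $-1$. Once $1-f_2\le\omega/4$, we have $L_g\ge\omega/2$. So $\tau^*$ is finite, and $1-f_2\le4\omega$ at time $\tau^*$.

For the next $H=\log(1/(8\omega))$ units of time, $|g_2|\le1-8\omega$. While also $1-f_2\le4\omega$, both drives are at least $3\omega$, so this last inequality persists. Hence both gates display $+$ on $[\tau^*+2T_1,\tau^*+H]$, and $1-f_2\le\omega$ at the end of this interval. This is the initial situation for the pair $(g,-f)$, which obeys the same rules.

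The clock therefore displays $(+,-),(+,+),(-,+),(-,-)$ cyclically. After the initial one, each of these \emph{phases} lasts at least $H-2T_1$. Between two phases, the gate that does not change keeps its display. We can make $H$ as large as we wish by taking $\omega$ small.

\emph{Logic.} Negation is a change of sign in a drive. A gate with drive $l_1+\dots+l_q-q+1$, where $q\le3$, computes the conjunction of the literals $l_1,\dots,l_q$. One literal displaying $-$ forces it to $-$, whatever the others do. So $\Psi$ is computed by a circuit of bounded depth with $O(N)$ gates.

\emph{Registers.} A stored bit $B$ with input $Z$ uses two more gates,
\[B^\uparrow=f\wedge g\wedge Z,\qquad B^\downarrow=f\wedge g\wedge\neg Z,\]
and has drive $B_2^\uparrow-B_2^\downarrow+B_2$. It keeps displaying $+$ as long as $B^\downarrow$ displays $-$. It keeps displaying $-$ as long as $B^\uparrow$ displays $-$. During the phase $(+,+)$ it copies a steady input.

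The \emph{master} register consists of $N$ such bits, whose inputs are the outputs of the circuit. The \emph{slave} register is built in the same way with $\neg f,\neg g$ in place of $f,g$, and its inputs are the master bits. The slave bits feed the circuit, and they are the designated gates.

Suppose that at the end of a phase $(+,-)$ the slave displays $\mathbf z$, the circuit has settled at $\Psi(\mathbf z)$, and all gates $B^\uparrow,B^\downarrow$ display $-$. We take the initial policy to be of this form. Until the end of the next phase $(-,+)$, one of the clock gates displays $+$. So the slave and the circuit do not change during this period, which is longer than $T$ for large $H$. The master copies $\Psi(\mathbf z)$ in the phase $(+,+)$, and its auxiliary gates return to $-$ in the phase $(-,+)$.

From then until the end of the next phase $(+,-)$, one of the clock gates displays $-$, so the master does not change. For each slave bit, the auxiliary gate that opposes the master's value displays $-$ throughout. A slave bit that already has this value therefore keeps it. The other slave bits acquire their new values in the phase $(-,-)$. In the phase $(+,-)$, the auxiliary gates return to $-$ and the circuit settles. This is the starting situation with $\Psi(\mathbf z)$ in place of $\mathbf z$, and the lemma follows by induction. \qed

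\end{document}
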